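# Star Aggregation without the Range of the Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vijaykumar (2021) bounded the excess risk of Audibert's star estimator for exp-concave losses by an offset Rademacher process whose offset weakens as the range of the loss grows. We prove a stronger inequality in which the range does not appear. It gives a chaining bound that contains the earlier one and removes the range from its leading term. It also gives a bound for a shrunken star estimator under exp-concave losses that are neither bounded nor Lipschitz. For the log loss and any class with uniform $L^2$ entropy $\epsilon^{-q}$, we show that the regularized star estimator has excess risk $O(n^{-1/(1+q)})$ with high probability, for every $q>0$. This rate is minimax optimal and has no logarithmic factor. It settles an open problem of that paper.

## 1 Introduction

How quickly can a non-convex class be learned if all we know about the loss is its curvature? For an $\eta$-exp-concave loss with values in $[0,m]$, Vijaykumar (2021) analyzed the star estimator of Audibert (2007) through an offset Rademacher process. Write $M=m\vee\eta^{-1}$, and let $H_2$ be the uniform entropy of the losses of two-point mixtures. His chaining theorem bounds the excess risk, with probability $1-e^{-z}$ for $z\ge1$, by a constant times

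$$
\alpha+\frac1{\sqrt n}\int_\alpha^\gamma\sqrt{H_2(s)}\,ds+\frac{M H_2(\gamma)}n+\Big(\frac{\gamma}{\sqrt n}+\frac Mn\Big)z. \tag{1}
$$

In (1), the full range multiplies the entropy at a small scale $\gamma$. Converting $H_2$ into an entropy of the predictors also costs a Lipschitz constant. Both quantities are large for the log loss. For likelihood classes with entropy $\epsilon^{-q}$, the rates stated in that paper are $n^{-2/(2+3q)}$ for $q<2$, $n^{-1/4}\ln n$ for $q=2$, and $n^{-1/(2q)}$ for $q>2$. It asks whether a better analysis or another algorithm reaches $n^{-1/(1+q)}$.

We make four contributions.

1. The star estimator satisfies an offset bound that needs no boundedness. Its offset is quadratic for small loss increments and linear for large ones (Theorem 3).

2. In (1), $MH_2(\gamma)$ can be replaced by $H_2(\gamma)/\eta$ plus an integral of the entropy over scales between $1/\eta$ and $M$ (Theorem 4). No estimator can dispense with this integral (Proposition 5).

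3. After a slight shrinkage, the star estimator is controlled by the entropy of the predictors for every exp-concave loss on a norm ball. Neither the range nor a Lipschitz constant enters (Theorem 7).

4. For the log loss, we bound the risk of the regularized star estimator under an arbitrary uniform entropy profile, and give matching lower bounds (Theorem 9 and Proposition 11).

In particular, consider $k$ labels and a possibly misspecified likelihood class with entropy $(A/\epsilon)^q$. With probability at least $1-e^{-z}$, the regularized star estimator has excess risk at most

$$
C_q\Big(\frac{(kA)^q}{n}\Big)^{1/(1+q)}+\frac{Cz\ln(kn)}n. \tag{2}
$$

### 1.1 Relation to Prior Work

The offset analysis of the star estimator is due to Liang, Rakhlin and Sridharan (2015). Kanade, Rebeschini and Vaškevičius (2022) develop exponential tails for it with Lipschitz losses. Puchkin and Zhivotovskiy (2023) sharpen the exp-concave bounds for finite-dimensional convex classes.

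Van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023) obtain $(\eta^{-1}\ln|\mathcal F|+Mz)/n$ for a finite class by averaging sequential predictors. This can be better than our bound for finite classes, but it does not involve chaining. Compton et al. (2026) find the optimal deviations for well-specified finite dictionaries of densities and their convex hulls.

For the log loss, Bilodeau, Foster and Roy (2020) obtain the exponent $1/(1+q)$ non-constructively under *sequential* entropy, which can be far larger than uniform entropy. The closest result to (2) is that of Wu, Heidari, Grama and Szpankowski (2022b). For binary labels, their regret bound yields the same exponent in expectation, with extra polylogarithmic factors, by mixing over a stochastic sequential cover. Bound (2) removes those factors, holds with high probability, and uses a mixture of two regularized predictors. Hellinger entropies are used by Bilodeau, Foster and Roy (2023) for well-specified models, and by Jia, Polyanskiy and Rakhlin (2025) online. The latter recover this exponent for $q\le1$, up to logarithms.

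Several of our tools have precedents. Midpoint inequalities appear in Mendelson (2019) and, for bounded exp-concave losses, in van der Hoeven et al. (2023). Offsets with linear growth arise from self-concordance in Bilodeau et al. (2020) and, for convex classes, in Vijaykumar (2021). Lemma 6(i) extends the smooth truncation of Wu et al. (2022a) beyond the log loss. We combine it with a cover of the double sample, as in the margin bounds of Bartlett (1998).

## 2 Margin inequalities without a range

Let $K$ be a convex set. A loss $\psi:K\times\mathcal Z\to(-\infty,\infty]$ is *$\eta$-exp-concave* if $p\mapsto e^{-\eta\psi(p,\zeta)}$ is concave for each $\zeta$. We often suppress $\zeta$. Our offset is

$$
\phi(t)=t^2\wedge|t|.
$$

This function is 2-Lipschitz. Since $\sqrt\phi$ is increasing and concave on $[0,\infty)$, it is subadditive, and so $\phi(s+t)\le2\phi(s)+2\phi(t)$.

**Lemma 1.** *If $\psi(p)$ and $\psi(p')$ are finite and $t=\eta(\psi(p)-\psi(p'))$, then*

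$$
\psi\Big(\frac{p+p'}2\Big)\le\frac{\psi(p)+\psi(p')}2-\frac{\phi(t)}{9\eta}.
$$

*Proof.* Concavity of $e^{-\eta\psi}$ gives the inequality with $\ln\cosh(t/2)$ in place of $\phi(t)/9$. For $|t|\le1$ we have $\ln\cosh(t/2)\ge t^2/8-t^4/192\ge t^2/9$. Convexity then gives $\ln\cosh(t/2)\ge|t|/9$ for $|t|\ge1$. ∎

### 2.1 The star algorithm

Let $\mathcal F$ be a class of maps $\mathcal Z\to K$. This covers predictors, which use only the features in $\zeta$, and likelihoods, which also use the label. Write $\psi(f)$ for the function $\zeta\mapsto\psi(f(\zeta),\zeta)$, and $P_n$ for the average over $n$ given points.

The star algorithm first minimizes $P_n\psi(f)$ over $\mathcal F$, obtaining $\hat f$. It then returns a minimizer $\tilde f$ over the star hull $\{\lambda\hat f+(1-\lambda)f:f\in\mathcal F,\ \lambda\in[0,1]\}$. Thus $\tilde f$ belongs to

$$
\mathcal F'=\{\lambda f+(1-\lambda)g:f,g\in\mathcal F,\ \lambda\in[0,1]\}.
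$$

**Proposition 2.** *Suppose the losses of $\mathcal F$ are finite. For every $f^*\in\mathcal F$,*

$$
\eta P_n\big(\psi(f^*)-\psi(\tilde f)\big)\ge\tfrac1{27}P_n\phi\big(\eta(\psi(\tilde f)-\psi(f^*))\big).
$$

*Proof.* Put $L(f)=\eta P_n\psi(f)$ and $\Gamma(f,g)=P_n\phi(\eta(\psi(f)-\psi(g)))$. Let $a=L(f^*)-L(\tilde f)$, so that $L(\hat f)-L(\tilde f)\le a$. The midpoints $(\hat f+f^*)/2$ and $(\hat f+\tilde f)/2$ lie in the star hull, so $L$ is at least $L(\tilde f)$ at both. Lemma 1 gives $\Gamma(\hat f,f^*)\le9a$ and $\Gamma(\hat f,\tilde f)\le9a/2$. Hence $\Gamma(\tilde f,f^*)\le2(9a+9a/2)=27a$. ∎

## 3 From margins to risk bounds

### 3.1 Setting and notation

The observations $Z_1,\dots,Z_n$ are i.i.d. with law $P$, and $Pg=\int g\,dP$. The excess risk is

$$
\mathcal E(f)=\sup_{f^*\in\mathcal F}P\big(\psi(f)-\psi(f^*)\big).
$$

We prove each probability bound for a fixed comparator $f^*$. It passes to $\mathcal E$ along a deterministic sequence of comparators approaching the supremum monotonically. As usual, we assume that the minimizers exist and that suprema and selections are measurable.

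The letters $C,c$ denote positive universal constants, and $C_q$ depends only on $q$. Throughout, $z\ge1$.

For a class $\mathcal G$ of functions with values in a normed space, we use two entropies:

- $H_2(s,\mathcal G)$ is the largest log covering number at radius $s$ in $L^2(\nu)$, over finitely supported probability measures $\nu$.
- $H_\infty(s,\mathcal G)$ is the largest log covering number in the maximum norm, over sets of at most $2n$ points.

Centers belong to the class. For real functions with values in an interval of length $B$, Lemma 17 gives

$$
H_\infty(s,\mathcal G)\le C\,H_2(cs,\mathcal G)\ln^2(2nB/s),\qquad0<s\le B. \tag{3}
$$

### 3.2 The offset process

For $T\subset\mathbb R^n$ and independent uniform signs $\varepsilon_i$, define

$$
\Phi(t)=\sum_{i=1}^n\phi(t_i),\qquad \Omega(T)=\sup_{t\in T}\Big\{\langle\varepsilon,t\rangle-\tfrac1{81}\Phi(t)\Big\}.
$$

The following bound is proved in Appendix A.

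**Theorem 3.** *Let $\psi$ be $\eta$-exp-concave and finite on $\mathcal F'$. Fix $f^*\in\mathcal F$, and suppose that $\Delta_f=\eta(\psi(f)-\psi(f^*))$ is integrable for each $f\in\mathcal F'$. Put $T=\{(\Delta_f(Z_i))_{i\le n}:f\in\mathcal F'\}$. For every nonnegative, nondecreasing, convex $\Psi$,*

$$
\mathbb E\Psi(P\Delta_{\tilde f})\le\mathbb E\Psi\big(3\Omega(T)/n\big).
$$

If $0\le\psi\le m$, then $\phi(\Delta_f)\ge\Delta_f^2/(\eta m\vee1)$. This recovers the exp-concave offset theorem of Vijaykumar (2021) up to constants. On loss increments below $1/\eta$, the new offset is stronger by a factor of order $\eta m\vee1$.

## 4 Localization at all scales

To use the linear part of $\phi$, we cut each increment into layers of dyadic heights $\tau$. The layer of height $\tau$ needs a cover only at a radius proportional to $\tau$, because the offset pays for the approximation error. Appendix B carries this out.

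**Theorem 4.** *Let $\psi$ be $\eta$-exp-concave, with values in $[0,m]$ on $\mathcal F'$. Put $M=m\vee\eta^{-1}$, and let $H_2,H_\infty$ be the entropies of $\psi\circ\mathcal F'$. For any $b\in[\eta^{-1},M]$ and $0<\alpha\le\gamma$, with probability at least $1-e^{-z}$,*

$$
\mathcal E(\tilde f)\le C\left\{\alpha+\frac1{\sqrt n}\int_\alpha^\gamma\!\sqrt{H_2(s)}\,ds+\frac{bH_2(\gamma)}n+\frac1n\int_b^M\!H_\infty(cs)\,ds+\gamma\sqrt{\frac zn}+\frac{Mz}n\right\}.
$$

The choice $b=M$ gives (1). To see the gain from $b=1/\eta$, suppose $H_2(s)\le(A/s)^q$ with $q<2$, and take $\gamma=(A^q/(\eta^2n))^{1/(2+q)}$. The leading term is

$$
C_q\,\eta^{-\frac{2-q}{2+q}}\,(A^q/n)^{\frac2{2+q}}.
$$

By (3), the remainder is $O((\ln^2n+z)/n)$ for fixed $A,m,\eta$. The leading term of (1) is larger by the factor $(\eta M)^{(2-q)/(2+q)}$.

The new integral is needed for every estimator.

**Proposition 5.** *Let $m\ge2$, $n\ge2$ and $1\le d\le n$. There are a 1-exp-concave loss with values in $[0,m]$ and a class of predictors with $H_2(s,\psi\circ\mathcal F')\le Cd\ln(2m/s)$ for $0<s\le m$, such that every estimator predicting labels from features has expected excess risk at least $md/(8n)$ under some distribution.*

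In this example $\int_0^mH_2(s)\,ds\le Cmd$, so the new term is sharp up to the logarithms in (3). The other terms in Theorem 4 can be made $O((d\ln(mn)+mz)/n)$.

### Unbounded losses

Suppose $K$ contains the closed unit ball of a normed space, and $\psi(0,\zeta)<\infty$ for all $\zeta$. For $\delta\in(0,1]$, let $Sp=p/(1+\delta)$. Exp-concavity alone makes the loss regular on $SK$.

**Lemma 6.** *The loss is finite on $SK$, and for $p,p'\in K$:*

*(i) if $\|p-p'\|\le\delta$, then $\eta\psi(Sp')\le\eta\psi(p)+\delta$;*

*(ii) $\eta|\psi(Sp)-\psi(Sp')|\le\ln(1+\|p-p'\|/\delta)$.*

*Proof.* The function $u=e^{-\eta\psi}$ is concave and nonnegative, so $u(Sp)\ge\delta u(0)/(1+\delta)>0$.

For (i), write $Sp'=(p+\delta v)/(1+\delta)$ with $\|v\|\le1$. Then $u(Sp')\ge u(p)/(1+\delta)$.

For (ii), let $r=\|p'-p\|>0$ and $w=S(p'+\delta(p'-p)/r)\in K$. Then $Sp'=(\delta Sp+rw)/(\delta+r)$, so $u(Sp')\ge\delta u(Sp)/(\delta+r)$. Now exchange $p$ and $p'$. ∎

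**Theorem 7.** *In this setting, let $\psi$ be any $\eta$-exp-concave loss. Suppose $\|f(\zeta)\|\le D$ for all $f\in\mathcal F$ and all $\zeta$, where $D\ge1$. Let $\tilde f$ be the star estimator in $S\mathcal F$, and put $\bar f=S^2\tilde f$. With probability at least $1-e^{-z}$, the excess risk relative to $\mathcal F$ satisfies*

$$
\mathcal E(\bar f)\le\frac C\eta\left\{\delta+\frac1n\int_{c\delta}^{2D}H_\infty(s,\mathcal F')\frac{ds}s+\frac{z\ln(2D/\delta)}n\right\}.
$$

The proof is in Appendix C. The estimator does not use $\eta$.

## 5 Applications

Theorem 9 below is proved in Appendix D. The corollaries are proved in Appendix E and the lower bounds in Appendix F.

### 5.1 Arbitrary exp-concave losses

**Corollary 8.** *In Theorem 7, let $D=1$, $n\ge2$ and $q>0$. If $H_\infty(s,\mathcal F)\le s^{-q}$, then $\delta=n^{-1/(1+q)}$ gives*

$$
\eta\,\mathcal E(\bar f)\le C_q\,n^{-1/(1+q)}+\frac{Cz\ln n}n
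$$

*with probability at least $1-e^{-z}$. If the predictions are real and only $H_2(s,\mathcal F)\le s^{-q}$ is assumed, the same holds with $(\ln^2n/n)^{1/(1+q)}$ in both places where $n^{-1/(1+q)}$ occurs.*

The binary log loss is an instance with $K=[-1,1]$. Proposition 11(a) therefore shows that the first rate cannot be improved.

### 5.2 Improper maximum likelihood at the minimax rate

Let $\mathcal L$ be any class of functions $\mathcal Z\to[0,1]$, with loss $-\ln f$. For $k\ge1$ and $0<\delta\le1/(2k)$, let $\tilde f_\delta$ be the star estimator in

$$
\mathcal L_\delta=(1-k\delta)\mathcal L+\delta.
$$

For $k=1$ this is the regularized star estimator of Vijaykumar (2021). When $k$ is the number of labels, the regularization preserves conditional probability distributions. Excess risk is measured against $\mathcal L$.

**Theorem 9.** *For every $P$, with probability at least $1-e^{-z}$,*

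$$
\mathcal E(\tilde f_\delta)\le2k\delta+\frac Cn\left\{\int_{c\delta}^1H_2(s,\mathcal L')\frac{ds}s+z\ln\frac1\delta\right\}.
$$

The proof retains a negative term in the approximation error. If $a=(1-k\delta)f^*+\delta$, then

$$
\ln\frac{f^*}a=\ln\Big(1-\frac\delta a\Big)-\ln(1-k\delta)\le2k\delta-\frac\delta a. \tag{4}
$$

The slope of the loss at $a$ has magnitude $1/a$. The gain $\delta/a$ therefore pays for a cover of radius $c\delta$ under the empirical measure reweighted by $1/a$. This argument fails where a competitor is much smaller than $a$. There we use one cover to locate the affected observations and a second to approximate the competitor on them.

**Corollary 10.** *Suppose $H_2(s,\mathcal L)\le(A/s)^q$ with $A\ge1$ and $q>0$, and let $n\ge2^{1+q}(kA)^q$. For $\delta=(A^q/(kn))^{1/(1+q)}$, the excess risk of $\tilde f_\delta$ is at most (2) with probability at least $1-e^{-z}$.*

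For the converse, take a sequence $1/2\ge a_1\ge a_2\ge\dots$ tending to zero, and put $N(s)=\#\{j:a_j>s\}$. Let $\mathcal L$ be the binary likelihood class in which $\mathbb P(Y=1\mid X=0)=0$ and $\mathbb P(Y=1\mid X=j)\in\{0,a_j\}$ for each $j\ge1$. Both of its entropies are at most $N(s)\ln2$.

**Proposition 11.** *Let $n\ge4$.*

*(a) If $a_j=j^{-1/q}/2$, then $N(s)\le(2s)^{-q}$. For every estimator of the conditional law, some well-specified distribution makes its excess risk at least $n^{-1/(1+q)}/512$ with probability at least $1/16$.*

*(b) For any such sequence $(a_j)$, let $k=2$, $\delta\le1/4$ and $N(\delta)\le n\delta$. Under some well-specified distribution,*

$$
\mathbb E\,\mathcal E(\tilde f_\delta)\ge\frac\delta2+\frac1{9n}\int_{e\delta}^1N(s)\frac{ds}s.
$$

Part (a) is a standard Assouad argument, and its exponent already appears in Bilodeau et al. (2020). Part (b) shows that Theorem 9 is sharp for this estimator under general entropy profiles, up to constant factors, a constant change of scale, and an additive $\ln^2(1/\delta)/n$. The condition $N(\delta)\le n\delta$ holds at the minimizer of $\delta+n^{-1}\int_\delta^1N(s)\,ds/s$.

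The extra factor $\ln n$ in Vijaykumar's rate for Lipschitz generalized linear models can also be removed.

**Corollary 12.** *Let $\mathcal L$ be a model with $k\ge2$ labels whose negative log likelihood is $A$-Lipschitz in a score $f\in\mathcal F$, where $A\ge1$. Suppose $H_2(s,\mathcal F)\le s^{-q}$ with $0<q<2$. For $n\ge2k$, with probability at least $1-e^{-z}$,*

$$
\mathcal E(\tilde f_{1/n})\le C_q\Big\{(A^q/n)^{2/(2+q)}+\frac{k+A^q\ln^4n+z\ln n}n\Big\}.
$$

Two questions remain. We have not addressed the cost of computing the star estimator. We also do not know whether some estimator avoids the logarithm in the second part of Corollary 8 for every exp-concave loss.

## References

- Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*.
- Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
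- Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.
- Bartlett, P. (1998). The sample complexity of pattern classification with neural networks. *IEEE Trans. Inform. Theory*.
- Bilodeau, B., Foster, D. and Roy, D. (2020). Tight bounds on minimax regret under logarithmic loss via self-concordance. *ICML*.
- Bilodeau, B., Foster, D. and Roy, D. (2023). Minimax rates for conditional density estimation via empirical entropy. *Ann. Statist.*
- Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
- van der Hoeven, D., Zhivotovskiy, N. and Cesa-Bianchi, N. (2023). High-probability risk bounds via sequential predictors. arXiv:2308.07588.
- Jia, Z., Polyanskiy, Y. and Rakhlin, A. (2025). On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823.
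- Kanade, V., Rebeschini, P. and Vaškevičius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Mendelson, S. (2019). An unrestricted learning procedure. *J. ACM*.
- Panchenko, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.*
- Puchkin, N. and Zhivotovskiy, N. (2023). Exploring local norms in exp-concave statistical learning. arXiv:2302.10726.
- Vijaykumar, S. (2021). Localization, convexity, and star aggregation. *NeurIPS*; arXiv:2105.08866.
- Wu, C., Heidari, M., Grama, A. and Szpankowski, W. (2022a). Precise regret bounds for log-loss via a truncated Bayesian algorithm. arXiv:2205.03728.
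- Wu, C., Heidari, M., Grama, A. and Szpankowski, W. (2022b). Expected worst case regret via stochastic sequential covering. arXiv:2209.04417.

# Appendix

By rescaling the loss, we take $\eta=1$. The function $\chi(t)=t+\phi(t)/27$ is increasing and 2-Lipschitz. We write $P_n'$ for the empirical measure of an independent sample $Z_1',\dots,Z_n'$.

Let $[t]_\tau$ denote $t$ clipped to $[-\tau,\tau]$, and define the layer $\ell_\tau(t)=[t]_{2\tau}-[t]_\tau$. Both act coordinatewise on vectors. Given $M,b\ge1$, put $\mathcal D_b=\{b,2b,4b,\dots\}\cap[1,M]$. For $|t|\le M$,

$$
t=[t]_b+\sum_{\tau\in\mathcal D_b}\ell_\tau(t),\qquad\frac{[t]_b^2}b\le\phi(t),\qquad\sum_{\tau\in\mathcal D_b}\frac{\ell_\tau(t)^2}\tau\le(|t|-b)_+\le\phi(t). \tag{5}
$$

We assign confidence $x_\tau=z+\ln(M/\tau)$ to layer $\tau$. Summing geometric series gives

$$
\sum_{\tau\in\mathcal D_b}e^{-x_\tau}\le2e^{-z},\qquad\sum_{\tau\in\mathcal D_b}\tau x_\tau\le CMz. \tag{6}
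$$

The parameter $\theta\in(0,1/2]$ is eventually set to a universal constant. Until then, $C$ does not depend on it. Lemmas 13–17 are in Appendix G.

## A Proof of Theorem 3

Proposition 2 says that $P_n\chi(\Delta_{\tilde f})\le0$. Hence

$$
P_n'\Delta_{\tilde f}\le U:=\sup_{f\in\mathcal F'}\{P_n'\Delta_f-P_n\chi(\Delta_f)\}.
$$

Given the original sample, the left side has mean $P\Delta_{\tilde f}$. Jensen's inequality gives $\mathbb E\Psi(P\Delta_{\tilde f})\le\mathbb E\Psi(U)$, and Lemma 13 finishes the proof. ∎

## B Proof of Theorem 4

Condition on the sample, and let $T\subset[-M,M]^n$ be as in Theorem 3.

*Large increments.* Apply Lemma 16 with $2b$ in place of $b$, and use $\tau H_\infty(\theta\tau)\le2\int_{\tau/2}^\tau H_\infty(\theta s)\,ds$. With probability at least $1-2e^{-z}$, all $t\in T$ satisfy

$$
\langle\varepsilon,t-[t]_{2b}\rangle\le17\theta\Phi(t)+\frac C\theta\Big(\int_b^MH_\infty(\theta s)\,ds+Mz\Big). \tag{7}
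$$

*The coarsest cover.* The vectors $u=[t]_{2b}$ have entropy at most $H_2$ in the norm $\|\cdot\|_n=n^{-1/2}\|\cdot\|_2$. Following Liang et al. (2015), set $\pi_0u=0$ if $\|u\|_n\le\gamma$. Otherwise let $\pi_0u$ be a nearest point in a minimal $\gamma$-cover. In both cases $\|u-\pi_0u\|_n\le\gamma$ and $\|\pi_0u\|_2\le2\|u\|_2$. By Lemma 15 and (5), with probability at least $1-e^{-z}$, all $t\in T$ satisfy

$$
\langle\varepsilon,\pi_0u\rangle\le4\theta\Phi(t)+\frac{2b}\theta\big(H_2(\gamma)+1+z\big). \tag{8}
$$

*Chaining.* Put $\gamma_j=2^{-j}\gamma$, and let $J\ge0$ be the first index with $\gamma_J<4\alpha$. For $1\le j\le J$, let $\pi_ju$ be a nearest point in a minimal $\gamma_j$-cover. There are at most $2e^{2H_2(\gamma_j)}$ differences $\pi_ju-\pi_{j-1}u$, each of norm at most $3\gamma_j$. By Hoeffding's inequality, with probability at least $1-2^{-j}e^{-z}$ they all satisfy

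$$
\frac1n\langle\varepsilon,\pi_ju-\pi_{j-1}u\rangle\le3\gamma_j\sqrt{\frac{2(2H_2(\gamma_j)+j+1+z)}n}.
$$

Also $n^{-1}\langle\varepsilon,u-\pi_Ju\rangle\le4\alpha$, and $\gamma_{j+1}\ge\alpha$ for $1\le j\le J$. Summing, with probability at least $1-e^{-z}$,

$$
\frac1n\langle\varepsilon,u-\pi_0u\rangle\le4\alpha+\frac C{\sqrt n}\int_\alpha^\gamma\sqrt{H_2(s)}\,ds+C\gamma\sqrt{\frac zn}. \tag{9}
$$

Take $21\theta=1/81$. Then (7)–(9) bound $3\Omega(T)/n$ by the expression in the theorem, with probability at least $1-4e^{-z}$. Theorem 3 and Lemma 14 transfer this bound to the excess risk. ∎

## C Proof of Theorem 7

Fix $f^*\in\mathcal F$. Lemma 6(i) gives $\psi(Sf^*)\le\psi(f^*)+\delta$, so it suffices to compete with $Sf^*$. Write $\tilde f=Sg$ with $g\in\mathcal F'$, so that $\bar f=S^3g$. Let $H=H_\infty(\cdot,\mathcal F')$.

Choose a minimal $\delta$-cover $\mathcal N$ of $\mathcal F'$ on the double sample, depending only on the set of its points. For $h\in\mathcal F'$ put $G_h=\psi(S^2h)-\psi(Sf^*)$. Let $h\in\mathcal N$ be within $\delta$ of $g$. Lemma 6(i) gives, at all $2n$ points,

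$$
\psi(S^2h)\le\psi(Sg)+\delta,\qquad\psi(S^3g)\le\psi(S^2h)+\delta.
$$

By the first inequality and Proposition 2, $P_n\chi(G_h)\le2\delta$. By the second,

$$
P_n'\big(\psi(\bar f)-\psi(Sf^*)\big)-3\delta\le\max_{h\in\mathcal N}\{P_n'G_h-P_n\chi(G_h)\}.
$$

Put $T=\{(G_h(Z_i))_{i\le n}:h\in\mathcal N\}$. Jensen's inequality and Lemma 13 yield

$$
\mathbb E\Psi\big(P(\psi(\bar f)-\psi(Sf^*))-3\delta\big)\le\mathbb E\Psi\big(3\Omega(T)/n\big). \tag{10}
$$

Now condition on the double sample. By Lemma 6(ii), $T\subset[-M,M]^n$ with $M=\ln(1+2D/\delta)>1$, and pointwise

$$
|G_h-G_{h'}|\le\ln(1+\|h-h'\|/\delta).
$$

For $\tau\ge1$ we have $\theta e^{\theta\tau/2}\le e^{\theta\tau}-1$. A cover of $\mathcal F'$ at radius $\theta\delta e^{\theta\tau/2}$ therefore approximates $T$ within $\theta\tau$.

Apply Lemma 15 to the finite set $\{[t]_1:t\in T\}$, and Lemma 16 with $b=1$. With probability at least $1-3e^{-z}$, all $t\in T$ satisfy

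$$
\langle\varepsilon,t\rangle\le18\theta\Phi(t)+\frac1\theta\Big(H(\delta)+\sum_{\tau\in\mathcal D_1}\tau H(\theta\delta e^{\theta\tau/2})+CMz\Big).
$$

Take $18\theta=1/81$. Since $H(s)=0$ for $s\ge2D$, Lemma 17(c) bounds the entropy terms by $C\int_{c\delta}^{2D}H(s)\,ds/s$. The theorem follows from (10) and Lemma 14. ∎

## D Proof of Theorem 9

Fix $f^*\in\mathcal L$, and let $a=(1-k\delta)f^*+\delta$. We apply Theorem 3 in $\mathcal L_\delta$ with comparator $a$. Condition on the sample and put

$$
a_i=a(Z_i),\qquad W=\sum_{i=1}^n\frac\delta{a_i},\qquad M=1\vee\ln\frac1\delta,\qquad H=H_2(\cdot,\mathcal L').
$$

Let $\mathcal B\subset[\delta,1]^n$ be the restriction of $\mathcal L_\delta'$ to the sample. Under any probability weights on the coordinates, $\mathcal B$ has an $L^2$ cover of radius $s$ and size at most $e^{H(s)}$. The set $T$ consists of the vectors $t=t(p)$ with $t_i=\ln(a_i/p_i)$, for $p\in\mathcal B$.

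For $\tau\in\mathcal D_1$ define

$$
I_\tau=\{i:\tau\le\ln(a_i/\delta)<2\tau\},\qquad s_\tau=\theta^2\delta e^{\theta\tau/2},
$$

and set $s_0=\theta^2\delta$. Since $t_i\le\ln(a_i/\delta)$,

$$
t=[t]_1+\sum_{\tau\in\mathcal D_1}\ell_\tau(t\wedge0)+\sum_{\tau\in\mathcal D_1}(t-1)_+\mathbf 1_{I_\tau}. \tag{11}
$$

We approximate each piece from a finite set that does not depend on the signs.

**Step 1: central and negative pieces.** Use weights proportional to $1/a_i$. By Cauchy–Schwarz, a cover of radius $s$ supplies for each $p$ a center $p'$ with

$$
\sum_i|p_i-p_i'|/a_i\le sW/\delta.
$$

As a function of $p_i$, the quantity $[t_i]_1$ is $(e/a_i)$-Lipschitz, and $\ell_\tau(t_i\wedge0)$ is $(e^{-\tau}/a_i)$-Lipschitz. Use radius $s_0$ for the former and $s_\tau$ for the latter. The approximating sets have log sizes at most $H(s_0)$ and $H(s_\tau)$. Their errors in $\|\cdot\|_1$ sum to at most

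$$
\theta^2W\Big(e+\sum_{\tau\in\mathcal D_1}e^{-3\tau/4}\Big)\le C\theta W. \tag{12}
$$

**Step 2: locating a positive piece.** Fix $\tau$ with $I=I_\tau$ nonempty. Write $W_I$ and $\Phi_I$ for the sums $W$ and $\Phi(t)$ restricted to $I$. For $i\in I$, let $r_i(p)=(t_i(p)-1)_+\in[0,2\tau]$.

Cover $\mathcal B$ at radius $s_\tau$ using weights on $I$ proportional to $a_i^{-2}$. Since $\delta/a_i\le e^{-\tau}$ on $I$, the center $p'$ assigned to $p$ satisfies

$$
\sum_{i\in I}\frac{(p_i-p_i')^2}{a_i^2}\le\Big(\frac{s_\tau}\delta\Big)^2\sum_{i\in I}\Big(\frac\delta{a_i}\Big)^2\le\theta^4e^{-\tau/2}W_I.
$$

Thus the exceptional set $Q=\{i\in I:|p_i-p_i'|>a_i/8\}$ obeys

$$
\tau|Q|\le64\theta^4\tau e^{-\tau/2}W_I\le C\theta W_I. \tag{13}
$$

Let $J=\{i\in I:p_i'\le a_i/2\}$, which depends only on $p'$. If $i\in I\setminus(J\cup Q)$, then $p_i>3a_i/8>a_i/e$, so $r_i(p)=0$. If $i\in J\setminus Q$, then $p_i\le5a_i/8$, so $\phi(t_i)\ge\ln^2(8/5)>1/5$. Consequently

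$$
|J|\le|Q|+5\Phi_I. \tag{14}
$$

**Step 3: approximating it.** For each center $p'$, cover $\mathcal B$ again at radius $s_\tau$, now with uniform weights on $J$. This gives $p''\in\mathcal B$ such that the errors $d_i=|p_i-p_i''|$ satisfy $\sum_{i\in J}d_i\le s_\tau|J|$. Put $v_i=r_i(p'')$ on $J$ and $v_i=0$ elsewhere. If $J$ is empty, put $v=0$. There are at most $e^{2H(s_\tau)}$ possible vectors $v$, all in $[0,2\tau]^n$.

We bound $\sum_{i\in I}|r_i(p)-v_i|$ in three parts.

- Indices outside $J$ contribute at most $2\tau|Q|$.

- Suppose $i\in J$ and $t_i\le\tau/2$. Then $p_i\ge\delta e^{\tau/2}$. The error is at most $2d_i/p_i$ when $d_i\le p_i/2$, and is always at most $2\tau$. In either case it is at most $4\tau d_i/p_i$. These indices contribute at most $4\theta^2\tau e^{-\tau/4}|J|\le C\theta|J|$.

- Suppose $i\in J$ and $t_i>\tau/2$. Then $\tau\le4\phi(t_i)$. Since $p_i,p_i''\ge\delta$, the error is at most $\ln(1+d_i/\delta)\le\theta\tau+e^{-\theta\tau}d_i/\delta$. These indices contribute at most $4\theta\Phi_I+\theta^2|J|$.

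Together with (13) and (14), this gives

$$
\big\|(t-1)_+\mathbf 1_I-v\big\|_1\le C\theta(\Phi_I+W_I). \tag{15}
$$

**Step 4: bounding the offset process.** Apply Lemma 15 to the three kinds of pieces in (11), with bounds $1,\tau,2\tau$ and confidences $z,x_\tau,x_\tau$. The quadratic terms sum to at most

$$
\theta\sum_i\big([t_i]_1^2+(|t_i|-1)_+\big)\le2\theta\Phi(t).
$$

The sets $I_\tau$ are disjoint, so (12) and (15) bound the total approximation error by $C\theta(\Phi(t)+W)$. By (6), with probability at least $1-5e^{-z}$, all $t\in T$ satisfy

$$
\langle\varepsilon,t\rangle\le C_1\theta\big(\Phi(t)+W\big)+\frac C\theta\Big(H(s_0)+\sum_{\tau\in\mathcal D_1}\tau H(s_\tau)+Mz\Big),
$$

where $C_1$ is universal. Fix $\theta$ with $C_1\theta\le1/81$. Since $H(s)=0$ for $s\ge1$, Lemma 17(c) gives, on this event,

$$
\Omega(T)\le\frac W{81}+C(\mathcal I+Mz),\qquad\mathcal I=\int_{c\delta}^1H(s)\frac{ds}s.
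$$

**Step 5: cancellation.** As $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^W\le\exp(2nP(\delta/a))$. So $W\le2nP(\delta/a)+z$ with probability at least $1-e^{-z}$. Hence, with probability at least $1-6e^{-z}$ over the sample and the signs,

$$
\frac{3\Omega(T)}n\le\frac2{27}P\frac\delta a+\frac{C(\mathcal I+Mz)}n.
$$

Theorem 3 and Lemma 14 now give, with probability at least $1-e^{-z}$,

$$
P\ln\frac a{\tilde f_\delta}\le\frac4{27}P\frac\delta a+\frac{C(\mathcal I+Mz)}n.
$$

Add the expectation of (4). The total coefficient of $P(\delta/a)$ is negative, and $M\le2\ln(1/\delta)$. ∎

## E Proofs of the Corollaries

**Corollary 8.** By Lemma 17(a), the integral in Theorem 7 is at most $C_q\delta^{-q}+C\ln^2(2/\delta)\le C_q\delta^{-q}$. Under the second hypothesis, (3) costs a further factor $C\ln^2n$, since $\delta\ge c/n$. Substitute the stated values of $\delta$. ∎

**Corollary 10.** The condition on $n$ ensures $k\delta\le1/2$. By Lemma 17(a), the integral in Theorem 9 is at most $C_q(A/\delta)^q+C\ln^2(2/\delta)\le C_q(A/\delta)^q$. Finally,

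$$
\frac{(A/\delta)^q}n=k\delta=\Big(\frac{(kA)^q}n\Big)^{1/(1+q)},\qquad\ln\frac1\delta\le\ln(kn).\qquad∎
$$

**Corollary 12.** A member of $\mathcal L'_{1/n}$ has the form $(1-k/n)(\lambda e^{-g_1}+(1-\lambda)e^{-g_2})+1/n$, where $g_1,g_2$ are negative log likelihoods. Its logarithm is 1-Lipschitz in each $g_j$ and $n$-Lipschitz in $\lambda$. The loss class therefore has

$$
H_2(s)\le2(4A/s)^q+\ln(1+n/s).
$$

Apply Theorem 4 with $m=\ln n$, $\eta=b=1$, $\alpha=1/n$ and $\gamma=(A^q/n)^{1/(2+q)}$. By (3), the $H_\infty$ integral is at most $CA^q\ln^4n$. The other terms total at most $C_q(\gamma^2+z\ln n/n)$. By (4), replacing the comparator class $\mathcal L_{1/n}$ by $\mathcal L$ adds at most $2k/n$. ∎

## F Proofs of the Lower Bounds

### F.1 Proof of Proposition 5

Let $X\in\{0,\dots,d\}$ and $Y\in\{1,\dots,\lceil e^m\rceil\}$. Predictions $p$ are probability vectors on the labels, and

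$$
\psi(p,(x,y))=-\ln\big(e^{-m}+(1-e^{-m})p_y\big).
$$

Let $\mathcal F$ contain all deterministic labelings. Give each $j\ge1$ mass $1/n$, and put the remaining mass at $0$. Let $Y=f^*(X)$ for a uniformly random $f^*\in\mathcal F$, which has risk zero.

Each $j\ge1$ is absent from the sample with probability $(1-1/n)^n\ge1/4$. Its label is then uniform given the data. By Jensen's inequality, any prediction at $j$ has expected loss at least $-\ln(2e^{-m})\ge m/2$. The expected excess risk, averaged over $f^*$, is therefore at least $md/(8n)$.

For the entropy, fix $\nu$ and $s\le m$. Call $y$ light at $x$ if $\nu(y\mid x)\le(s/m)^2$. In a pair $f,g\in\mathcal F$, replace every light label at $x$ by one fixed light label. This leaves at most $(1+m^2/s^2)^{2(d+1)}$ pairs. It changes $\psi(\lambda f+(1-\lambda)g)$ on a set of measure at most $3(s/m)^2$, hence by at most $2s$ in $L^2(\nu)$.

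The loss depends on $\lambda$ through two monotone functions with range $[0,m]$. Thus $2\lceil m/s\rceil$ values of $\lambda$ approximate it uniformly within $s$. We obtain $H_2(3s,\psi\circ\mathcal F')\le Cd\ln(2m/s)$, and rescaling $s$ proves the claim. ∎

### F.2 Proof of Proposition 11

In each part we give mass $1/(na_j)$ to every $j$ in a finite set $J$, and put the remaining mass at $0$. Under a well-specified law, the excess risk is the mean Bernoulli relative entropy $\mathrm{kl}$.

(a) Let $J=\{1,\dots,d\}$ with $d=\lfloor(n/4)^{q/(1+q)}\rfloor\ge n^{q/(1+q)}/8$. Its mass is at most $2d^{1+1/q}/n\le1/2$. Let the true probabilities be $\sigma_ja_j$, with $\sigma$ uniform on $\{0,1\}^d$.

Given an estimate $\hat p_j$, choose $\hat\sigma_j\in\{0,1\}$ so that $\hat\sigma_j\sqrt{a_j}$ is nearest to $\sqrt{\hat p_j}$. Since $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$, each incorrect $\hat\sigma_j$ contributes at least $1/(4n)$ to the excess risk.

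Flipping $\sigma_j$ moves mass $1/n$. The two sample laws thus overlap in mass at least $(1-1/n)^n\ge1/4$, so $\mathbb P(\hat\sigma_j\ne\sigma_j)\ge1/8$. The number of errors is at most $d$ and has mean at least $d/8$. It is therefore at least $d/16$ with probability at least $1/16$, and the same holds for some fixed $\sigma$. On this event the excess risk is at least $d/(64n)$.

(b) Let $J=\{j:a_j>e\delta\}$. Its mass is at most $N(\delta)/(en\delta)\le1/2$. Let the true probability at $j\in J$ be $a_j$. At $0$ the estimator predicts $\delta$, which contributes at least $\delta/2$.

The probability that $j\in J$ is observed, but only with label $0$, is

$$
\Big(1-\frac1n\Big)^n-\Big(1-\frac1{na_j}\Big)^n\ge\frac14-e^{-2}>\frac19.
$$

On this event both stages of the star algorithm predict $\delta$ at $j$, because the coordinates of a member of $\mathcal L$ can be chosen separately. Since $\mathrm{kl}(a,\delta)\ge a\ln(a/\delta)-a$, this contributes at least $n^{-1}\ln(a_j/(e\delta))$. Finally, $\sum_{j\in J}\ln(a_j/(e\delta))=\int_{e\delta}^1N(s)\,ds/s$. ∎

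## G Technical Lemmas

Here $\Psi$ ranges over nonnegative, nondecreasing, convex functions.

**Lemma 13 (Symmetrization).** *Let $\mathcal G$ be a class of real functions. It may depend on the double sample, provided it is unchanged when any $Z_i$ and $Z_i'$ are exchanged. With $T=\{(g(Z_i))_{i\le n}:g\in\mathcal G\}$,*

$$
\mathbb E\Psi\Big(\sup_{g\in\mathcal G}\{P_n'g-P_n\chi(g)\}\Big)\le\mathbb E\Psi\big(3\Omega(T)/n\big).
$$

*Proof.* Put $w(t)=2t+\phi(t)/27$. Then

$$
s-\chi(t)=\tfrac12\big(w(s)-\phi(s)/27\big)+\tfrac12\big(-w(t)-\phi(t)/27\big).
$$

Exchange $Z_i$ and $Z_i'$ whenever $\varepsilon_i=-1$. This preserves the law of the double sample and multiplies both $w$ terms by $\varepsilon_i$. Split the supremum between the two samples and use convexity of $\Psi$. The two resulting suprema have the same law, so the left side is at most

$$
\mathbb E\Psi\Big(\frac1n\sup_{t\in T}\sum_i\big(\varepsilon_iw(t_i)-\phi(t_i)/27\big)\Big).
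$$

We use the following inequality from the proof of Theorem 4.12 in Ledoux and Talagrand (1991). If $A\subset\mathbb R^2$ is bounded, $G$ is convex and nondecreasing, and $v$ is 1-Lipschitz with $v(0)=0$, then

$$
\mathbb EG\Big(\sup_{(a,t)\in A}\{a+\varepsilon_1v(t)\}\Big)\le\mathbb EG\Big(\sup_{(a,t)\in A}\{a+\varepsilon_1t\}\Big).
$$

Monotone convergence extends it to unbounded $A$. Apply it conditionally, one coordinate at a time, with $v=w/3$ and with all remaining terms placed in $a$. ∎

**Lemma 14 (Tails; cf. Panchenko, 2003).** *Suppose $\mathbb E\Psi(U)\le\mathbb E\Psi(V)$ for all $\Psi$. Let $r(z)=r_0+r_1\sqrt z+r_2z$ with $r_0,r_1\ge0$ and $r_2>0$. If $\mathbb P(V>r(z))\le C_0e^{-z}$ for all $z\ge1$, then $\mathbb P(U>2r(z))\le C_0e^{-z}$ for all $z\ge1$.*

*Proof.* For $x\ge0$ we have $r(z+x)\le(1+x)r(z)$. Taking $\Psi(u)=(u-r(z))_+$ gives

$$
\mathbb P(U>2r(z))\le\frac{\mathbb E(V-r(z))_+}{r(z)}=\int_0^\infty\mathbb P\big(V>(1+x)r(z)\big)\,dx\le C_0e^{-z}.\qquad∎
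$$

In applications we replace $z$ by $z+\ln C_0$. This changes only the constants in $r_1$ and $r_2$.

**Lemma 15 (Finite approximation).** *Let $V\subset[-b,b]^n$ be finite and $x>0$. With probability at least $1-e^{-x}$, all $u\in[-b,b]^n$ and $v\in V$ satisfy*

$$
\langle\varepsilon,u\rangle\le\frac\theta b\|u\|_2^2+2\|u-v\|_1+\frac b\theta(\ln|V|+x).
$$

*Proof.* With $\lambda=\theta/b$, we have $\mathbb E\exp(\lambda\langle\varepsilon,v\rangle-\lambda^2\|v\|_2^2/2)\le1$. By Markov's inequality and a union bound, with the stated probability all $v\in V$ satisfy

$$
\langle\varepsilon,v\rangle\le\lambda\|v\|_2^2/2+(\ln|V|+x)/\lambda.
$$

Now use $\|v\|_2^2\le\|u\|_2^2+2b\|u-v\|_1$ and $\langle\varepsilon,u-v\rangle\le\|u-v\|_1$. ∎

**Lemma 16 (Large increments).** *Let $T\subset[-M,M]^n$ and $b\ge1$. Suppose that for each $\tau\in\mathcal D_b$, a set of at most $e^{h(\tau)}$ vectors approximates $T$ within $\theta\tau$ in the maximum norm. With probability at least $1-2e^{-z}$, all $t\in T$ satisfy*

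$$
\langle\varepsilon,t-[t]_b\rangle\le17\theta\Phi(t)+\frac1\theta\Big(\sum_{\tau\in\mathcal D_b}\tau h(\tau)+CMz\Big).
$$

*Proof.* The map $\ell_\tau$ is 1-Lipschitz, is bounded by $\tau$, and vanishes on $[-\tau,\tau]$. If $|t_i-v_i|\le\theta\tau\le\tau/2$, it follows that

$$
|\ell_\tau(t_i)-\ell_\tau(v_i)|\le\theta\tau\,\mathbf 1\{|t_i|>\tau/2\}.
$$

The sum of the right side over $\tau\in\mathcal D_b$ is at most $4\theta|t_i|\mathbf 1\{|t_i|>1/2\}\le8\theta\phi(t_i)$. Apply Lemma 15 to each layer, with bound $\tau$ and confidence $x_\tau$, and sum using (5) and (6). ∎

**Lemma 17 (Entropy estimates).**

*(a) If the members of $\mathcal F$ are bounded in norm by $D$, then for either entropy, $H(s,\mathcal F')\le2H(s/2,\mathcal F)+\ln(1+2D/s)$.*

*(b) Inequality (3) holds.*

*(c) If $H\ge0$ is nonincreasing and $\sigma>0$, then*

$$
H(\sigma)+\sum_{\tau\in\mathcal D_1}\tau H(\sigma e^{\theta\tau/2})\le\frac4\theta\int_{\sigma/2}^\infty H(s)\frac{ds}s.
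$$

*Proof.* (a) As in Vijaykumar (2021), approximate both components of a mixture within $s/2$ and its weight within $s/(4D)$.

(b) Let $\mathrm{fat}(s)$ be the fat-shattering dimension. The theorem of Alon et al. (1997), in the form of Anthony and Bartlett (1999, Theorem 12.8), gives $H_\infty(s)\le C\,\mathrm{fat}(s/8)\ln^2(2nB/s)$. Suppose $d$ points are shattered with margin $s$. The Varshamov–Gilbert bound gives at least $e^{d/8}$ functions, any two of which differ by at least $2s$ on at least $d/4$ of these points. They are $s$-separated in $L^2$ of the uniform measure. Hence $\mathrm{fat}(s)\le8H_2(s/3)$.

(c) We have $H(\sigma)\ln2\le\int_{\sigma/2}^\sigma H(s)\,ds/s$ and $\tau H(\sigma e^{\theta\tau/2})\le2\int_{\tau/2}^\tau H(\sigma e^{\theta x/2})\,dx$. Sum over $\tau$ and substitute $s=\sigma e^{\theta x/2}$. ∎
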